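\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof That the Capacity of a Gaussian Channel with Colored Noise Can Be Non-Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of the band-limited additive colored Gaussian noise (ACGN) channel is given by the water pouring integral. Boche, Grigorescu, Schaefer, and Poor showed that for a computable continuous noise spectral density this integral can be a non-computable number to which no computable sequence of upper bounds converges. This paper gives a short proof of their theorem. For each positive computable bandwidth, a noise spectral density with a single zero is constructed whose logarithm is a series of power functions. The water pouring integral is evaluated term by term, and both conclusions are read off from the resulting series. The same density is infinitely differentiable, and a brief further argument gives both conclusions for it at every positive computable power.
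\end{abstract}

\section{Introduction}

A communication system is judged by how close its rate comes to the capacity of the channel. To make this comparison one needs the capacity as a number, with a guaranteed accuracy. For discrete memoryless channels, the algorithms of Arimoto \cite{arimoto} and Blahut \cite{blahut} supply it. For the band-limited additive colored Gaussian noise (ACGN) channel, Shannon's water pouring formula \cite{shannon} expresses the capacity as one integral involving the power spectral density (p.s.d.) of the noise, so the task appears to be even easier.

Boche, Grigorescu, Schaefer, and Poor \cite{bgsp} proved that it can be impossible; see also the journal version \cite{bgspj}. They constructed a computable continuous noise p.s.d.\ for which, at suitable computable powers, no Turing machine approximates the capacity to every requested accuracy. They also showed that no Turing machine lists upper bounds converging to it. Their p.s.d.\ has a zero. For strictly positive spectra, they later studied the complexity of the computation \cite{complexity}.

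Closely related results had appeared in signal processing. The spectral factor of a computable spectral density need not be computable \cite{bp}. Neither need the minimum mean square prediction error \cite{bpp}, which is also determined by the integral of the logarithm of the density. Recently, Wydaeghe \cite{wydaeghe} obtained non-computable capacities for Gaussian relay networks with white noise. That result concerns a different model and rests on an undecidability theorem for nonlocal games. None of these non-computability results is used below.

This paper gives a short proof of the main theorem of \cite{bgsp}, which is Theorem~2 there. The original proof splits the capacity into several integrals, shows that all but one are computable, and identifies the remaining one with a known non-computable number. We instead choose the noise so that the capacity can be written down. Let $\varphi$ list, without repetition, a recursively enumerable non-recursive set. If the optimal input occupies a fraction $r\in(0,1]$ of the bandwidth $B$, and the water level does not exceed the maximum of the noise p.s.d., then our channel has capacity
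\begin{equation*}
 B\sum_{n=1}^{\infty}2^{-\varphi(n)}\,r^{1/(n+1)} .
\end{equation*}
For computable $B$ and $r$, both statements of the theorem follow from this series in a few lines.

Two ideas are borrowed. Placing the weights $2^{-\varphi(n)}$ in the logarithm of a symmetric p.s.d.\ that vanishes at the center of the band comes from \cite{bgsp}. The final step is the classical argument for Specker sequences \cite{specker}, as presented in \cite[Ch.~0]{pr}. Our contribution is the choice of power functions, which makes the capacity explicit and removes most of the analysis in between. Theorem numbers and comparisons refer to the arXiv text \cite{bgsp}; we have not examined the proofs in \cite{bgspj,bp,bpp}.

Section~\ref{sec:channel} recalls the capacity formula and poses two questions about it. Section~\ref{sec:comp} collects the notions from computability theory. Section~\ref{sec:main} proves the main theorem and then extends it to all positive computable powers. Section~\ref{sec:disc} compares the proof with the original one.

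\section{Band-Limited Gaussian Channels}
\label{sec:channel}

The ACGN channel adds stationary zero-mean Gaussian noise to a continuous-time input. The input is confined to the frequency band $[0,B]$ and has power at most $P$. The noise is described by a continuous p.s.d.\ $N\colon[0,B]\to[0,\infty)$. Rates are in nats per second, and $[t]_+=\max\{t,0\}$.

\begin{thm}[Shannon \cite{shannon}, in the form used in \cite{bgsp}]\label{thm:shannon}
For $P>0$, let the water level $\nu$ be determined by $\int_0^B[\nu-N(f)]_+\,df=P$. Then the optimal input p.s.d.\ is $[\nu-N(f)]_+$, and the capacity is
\begin{equation}\label{eq:cap}
 C(N,P)=\int_{\{f\,:\,N(f)<\nu\}}\ln\frac{\nu}{N(f)}\,df .
\end{equation}
\end{thm}

As in \cite{bgsp}, this formula is the only input from information theory, and $C(N,P)$ always denotes the integral \eqref{eq:cap}. It will be applied to a p.s.d.\ with exactly one zero, for which we show that it is finite.

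Fix a channel whose parameters $B$, $N$, and $P$ are computable. The main theorem concerns two questions.

{\bf Question 1:} \emph{Must there be an algorithm that, given $M$, returns a rational number within $2^{-M}$ of $C(N,P)$?}

{\bf Question 2:} \emph{Must there at least be an algorithm that lists upper bounds converging to $C(N,P)$, however slowly?}

In both questions the algorithm may be tailored to the channel. A negative answer therefore also excludes algorithms that take the channel as an input.

\section{Computability Background}
\label{sec:comp}

We use the standard definitions from \cite[Ch.~0]{pr} and write $\N=\{1,2,\dots\}$.

\begin{defn}
A real sequence $\{x_n\}_{n\in\N}$ is \emph{computable} if some algorithm, given $n$ and $M$, returns a rational number within $2^{-M}$ of $x_n$. A real number is computable if the corresponding constant sequence is. The set of these numbers is denoted by $\R_c$.
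\end{defn}

\begin{defn}
A function $F$ on a compact interval with computable endpoints is \emph{computable continuous} if it maps computable sequences to computable sequences and there is a recursive $d\colon\N\to\N$ such that $|x-y|\le 1/d(M)$ implies $|F(x)-F(y)|\le2^{-M}$. A sequence of functions is computable if both conditions hold effectively in the index.
\end{defn}

We need three elementary facts \cite[Ch.~0]{pr}.
\begin{itemize}
\item Computability of numbers, sequences, and functions is preserved by composition, the arithmetic operations, $\max$, $|\cdot|$, $\exp$, and $\ln$, provided that denominators are non-zero and arguments of $\ln$ are positive.
\item If $\{F_M\}_{M\in\N}$ is a computable sequence of functions and $\sup|F-F_M|\le 2/M$ for all $M$, then $F$ is computable continuous.
\item If a computable sequence has a positive member, then an algorithm finds the index of one, by approximating more and more members with increasing accuracy.
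\end{itemize}

\begin{defn}
A set $\sA\subset\{0,1,2,\dots\}$ is \emph{recursive} if some algorithm decides membership in it. It is \emph{recursively enumerable} if some algorithm lists its elements.
\end{defn}

For the rest of the paper, fix a recursively enumerable set $\sA$ that is not recursive, such as the halting set. Adding one element changes neither property, so we assume $0\in\sA$. Listing $0$ first and skipping repetitions gives a recursive bijection $\varphi\colon\N\to\sA$ with $\varphi(1)=0$. Since $\varphi$ is injective, the weights $w_n=2^{-\varphi(n)}$ satisfy
\begin{equation}\label{eq:w}
 w_1=1,\qquad \sum_{n=2}^{\infty}w_n\le1 .
\end{equation}

\section{Non-Computability of the ACGN Channel Capacity}
\label{sec:main}

In this section we answer both questions in the negative, using the parametrization of \cite{bgsp}. Suppose that $N$ is even with respect to $\frac B2$ and strictly increasing on $[\frac B2,B]$. For $f_1\in(0,\frac B2]$, let $P_{f_1}$ be the power whose water level is $N(\frac B2+f_1)$. The optimal input then occupies the interval $|f-\frac B2|<f_1$, and \eqref{eq:cap} becomes
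\begin{equation}\label{eq:C1}
 C_1(N,f_1):=C(N,P_{f_1})=\int_{B/2-f_1}^{B/2+f_1}\ln\frac{N(\frac B2+f_1)}{N(f)}\,df .
\end{equation}

\begin{thm}[{\cite[Theorem~2]{bgsp}}]\label{thm:main}
Let $B\in\R_c$, $B>0$. There is a computable continuous function $N\colon[0,B]\to[0,\infty)$, even with respect to $\frac B2$ and strictly increasing on $[\frac B2,B]$, such that the following holds for every computable $f_1\in(0,\frac B2]$.
\begin{enumerate}
\item The capacity $C_1(N,f_1)$ is finite and does not belong to $\R_c$.
\item No computable sequence of upper bounds on $C_1(N,f_1)$ converges to it. In particular, no computable non-increasing sequence converges to it.
\end{enumerate}
\end{thm}

\begin{proof}
For $0<x\le1$ define
\begin{equation}\label{eq:g}
 g(x)=\sum_{n=1}^{\infty}\frac{w_n}{n}\,x^{-n/(n+1)},\qquad h(x)=e^{-g(x)} .
\end{equation}
Set $h(0)=0$ and
\begin{equation}\label{eq:N}
 N(f)=h\Big(\Big|\frac{2f}{B}-1\Big|\Big),\qquad f\in[0,B].
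\end{equation}

\emph{Step 1: The noise p.s.d.\ is computable.}
Let $g_K$ be the sum of the first $K\ge1$ terms of $g$. For $0<x\le1$,
\begin{equation}\label{eq:bounds}
 0\le g(x)-g_K(x)\le\frac1{Kx}
 \qquad\text{and}\qquad
 0<h(x)\le e^{-1/\sqrt x}\le x .
\end{equation}
The first bound follows from \eqref{eq:w} and $x^{-n/(n+1)}\le1/x$. The second follows from the term $n=1$ of $g$ and the inequality $e^t\ge t^2$ for $t\ge0$. Every term of $g$ is strictly decreasing, so $h$ is strictly increasing and $N$ has the required shape.

For $x\in[0,1]$ and $M\in\N$, put $y=\max\{x,1/M\}$ and $h_M(x)=\exp(-g_{M^2}(y))$. These finite formulas define a computable sequence of functions. Either $x=y$, or both $h(x)$ and $h(y)$ lie in $[0,1/M]$. Since $e^{-t}$ is $1$-Lipschitz for $t\ge0$, \eqref{eq:bounds} gives
\begin{equation*}
 |h(x)-h_M(x)|\le|h(x)-h(y)|+\big(g(y)-g_{M^2}(y)\big)\le\frac2M .
\end{equation*}
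Hence $h$ and $N$ are computable continuous.

\emph{Step 2: The capacity is a series.}
Let $r=2f_1/B\in(0,1]$. The substitution $x=|2f/B-1|$ turns \eqref{eq:C1} into $B\int_0^r(g(x)-g(r))\,dx$. For each $n$,
\begin{equation*}
 \int_0^r\Big(x^{-n/(n+1)}-r^{-n/(n+1)}\Big)\,dx
 =(n+1)\,r^{1/(n+1)}-r^{1/(n+1)}=n\,r^{1/(n+1)} .
\end{equation*}
The integrands are non-negative, so we may integrate term by term:
\begin{equation}\label{eq:series}
 C_1(N,f_1)=B\sum_{n=1}^{\infty}2^{-\varphi(n)}\,r^{1/(n+1)}\le 2B .
\end{equation}

\emph{Step 3: Converging upper bounds would decide $\sA$.}
Let $f_1$ be computable, and write $C=C_1(N,f_1)$. The partial sums $S_m$ of \eqref{eq:series} form a computable sequence, and the $n$th term of the series is at least $Br\,2^{-\varphi(n)}$. Suppose that $\{u_m\}_{m\in\N}$ is computable, with $u_m\ge C$ and $u_m\to C$. Then $u_m-S_m\to0$. Given an integer $k\ge0$, we can therefore find by search an $m$ with $u_m-S_m<Br\,2^{-k}$. Every $n>m$ satisfies
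\begin{equation*}
 Br\,2^{-\varphi(n)}\le C-S_m\le u_m-S_m<Br\,2^{-k},
\end{equation*}
so $\varphi(n)\neq k$. Thus $k\in\sA$ if and only if $k\in\{\varphi(1),\dots,\varphi(m)\}$. This decides $\sA$, a contradiction, and the second statement follows. If $C$ were computable, the constant sequence $u_m=C$ would violate the second statement. This proves the first.
\end{proof}

\begin{rem}
The statement in \cite{bgsp} is printed with $f_1\in[0,\frac B2]$, while its proof treats $f_1\in(0,\frac B2]$. The endpoint has to be excluded, because $C_1(N,0)=0$ for every $N$. The codomain of $N$ is written there as $\R_c^{\geq0}$. This refers to the values at computable frequencies, which are computable here as well.
\end{rem}

\begin{rem}
The exponents in \eqref{eq:g} approach $-1$, where $x^{-1}$ fails to be integrable at $0$. The integral in Step~2 therefore gains a factor $n$. It cancels the factor $1/n$ that gave $g$ a known rate of convergence in Step~1.
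\end{rem}

\begin{rem}\label{rem:power}
As in \cite{bgsp}, the p.s.d.\ is obtained algorithmically from $B$ and $\varphi$, and the other data of the channel are computable. For computable $f_1$, the optimal input p.s.d.\ $[N(\frac B2+f_1)-N(f)]_+$ is computable continuous. Its power is $P_{f_1}=p(2f_1/B)$, where
\begin{equation*}
 p(r)=B\int_0^1[h(r)-h(x)]_+\,dx,\qquad r\in[0,1].
\end{equation*}
A modulus of continuity of $h$ is also one for this integrand, for every $r$. Riemann sums therefore compute $p(r)$ from $r$ to any prescribed accuracy.
\end{rem}

We now prescribe the power instead of $f_1$. Let $P_*=\int_0^B(N(0)-N(f))\,df$. Theorem~3 of \cite{bgsp} treats infinitely many computable powers up to $P_*$, Theorem~4 there treats all computable powers above $P_*$, and Corollary~1 there concerns upper bounds that need not be monotone. The next theorem contains all three.

\begin{thm}\label{thm:power}
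Let $B\in\R_c$, $B>0$, and let $N$ be given by \eqref{eq:N}. For every computable $P>0$, the capacity $C(N,P)$ is finite and does not belong to $\R_c$, and no computable sequence of upper bounds converges to it.
\end{thm}

\begin{proof}
The function $p$ of Remark~\ref{rem:power} is continuous and strictly increasing, with $p(0)=0$ and $p(1)=P_*\in\R_c$.

If $P\le P_*$, then $P=p(r)$ for exactly one $r\in(0,1]$. This $r$ is computable. That is clear if $r$ is rational. Otherwise $p(q)\ne P$ for every rational $q\in[0,1]$. Approximating $p(q)$ and $P$ then decides whether $q<r$, and bisection computes $r$. Now apply Theorem~\ref{thm:main} with $f_1=Br/2$.

If $P>P_*$, then the water covers the whole band and $\nu=N(0)+(P-P_*)/B$. By \eqref{eq:cap},
\begin{equation*}
 C(N,P)=C_1\Big(N,\frac B2\Big)+B\ln\frac{\nu}{N(0)} .
\end{equation*}
The last term is computable, because $N(0)=h(1)>0$. Adding a computable number preserves both statements of Theorem~\ref{thm:main}.
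\end{proof}

\begin{cor}\label{cor:smooth}
For every computable $B>0$, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:power} hold for a noise p.s.d.\ that is infinitely differentiable on $[0,B]$.
\end{cor}

\begin{proof}
We show that \eqref{eq:N} is such a p.s.d. On $(0,1]$, the $j$th derivative of $x^{-n/(n+1)}$ has absolute value at most $j!\,x^{-j-1}$. By \eqref{eq:w}, the series for $g$ may be differentiated term by term, and $|g^{(j)}(x)|\le2\,j!\,x^{-j-1}$. Each derivative of $h$ is $h$ times a polynomial in the derivatives of $g$. Since $h(x)\le e^{-1/\sqrt x}$, each tends to $0$ as $x\to0$. By the mean value theorem, $h$ is infinitely differentiable on $[0,1]$ with all derivatives zero at $0$. Hence $h(|\cdot|)$ is infinitely differentiable on $[-1,1]$, and so is $N$ on $[0,B]$.
\end{proof}

\section{Discussion}
\label{sec:disc}

We have proved the main theorem of \cite{bgsp} from the two bounds \eqref{eq:bounds}, the integral of a power function, and the existence of a recursively enumerable non-recursive set. The proof is simpler than the original in three respects.

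First, the p.s.d.\ in \cite{bgsp} is built from truncations of $-1/|f-\frac B2|$, logarithmic normalizing constants, and a quadratic prefactor. Its computability is shown by a Cauchy estimate for indices beyond a multiple of $3^{L^2}$, where $1/L$ is the order of the accuracy. The definition \eqref{eq:g} needs none of these ingredients. The first term of the series does the work of the prefactor, and the tail bound is immediate.

Second, \cite{bgsp} reaches the capacity through the integral of $\ln N$ over the whole band. This requires a convergence argument in $L^1$, the computability of the singular integral of $\ln(f-\frac B2)^2$, and a second effective convergence argument for the two unused parts of the band. The identity \eqref{eq:series} replaces all of these steps for all $f_1$ at once. The proof of Theorem~\ref{thm:main} uses no result on the computability of integrals.

Third, \cite{bgsp} quotes the non-computability of $\sum_n2^{-\varphi(n)}$ and then treats upper bounds by a separate argument. Step~3 obtains both statements together, directly from the undecidability of $\sA$.

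The zero of the noise p.s.d.\ cannot be removed from Theorem~\ref{thm:main}. If a computable continuous $N$ is strictly positive, then $\ln N$ is computable continuous, and Riemann sums compute \eqref{eq:C1} for every computable $f_1$. Corollary~\ref{cor:smooth} shows that smoothness is no substitute for positivity. The problem of describing all channels with computable capacity, raised in \cite{bgsp}, is not addressed here.

\end{document}
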